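# Minimax-Optimal Projection-free Online Convex Optimization with Two-point Bandit Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study online convex optimization in $\mathbb R^d$ when each round allows two function evaluations and one linear optimization over the constraint set. Ding and Lavaei proved a regret bound of $O(dT^{2/3})$ for strongly convex sets. We prove the bound $O(\sqrt{dT})$ for every compact convex set and all Lipschitz convex losses, with no logarithmic factor and no dependence on curvature, smoothness or inradius. This is optimal up to a universal constant, even among algorithms that may project. With probability $1-\xi$, the regret is $O(\sqrt{T(d+\log(1/\xi))})$. For strongly convex losses, the expected regret is $O(d\log T+d\log^2 d)$. We also show that regret $O(\sqrt{dT})$ in all dimensions requires $\Omega(T)$ linear optimizations, so the number of oracle calls is of optimal order as well.**

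## I. INTRODUCTION

Online gradient descent [23] has regret $O(\sqrt T)$, but it projects onto the constraint set in every round. The online Frank-Wolfe algorithm [10] uses one linear optimization instead and has regret $O(T^{3/4})$. The exponent drops to $2/3$ for smooth losses [12], strongly convex losses [8] or strongly convex sets [21]. On strongly convex sets, Mhammedi [15] reached $\tilde O(\sqrt T)$ with two linear optimizations per round. Without such structure, no dimension-free bound can improve the exponent $3/4$ [2], [18], [22].

Under two-point bandit feedback [1], the learner sees two values of each loss and no gradient. When projections are allowed, the optimal regret is of order $\sqrt{dT}$ [4], [17]. Ding and Lavaei [3] studied the projection-free version. Their main theorem gives regret $O((d+1/\alpha)T^{2/3})$ on $\alpha$-strongly convex sets. They also obtain the rate $\sqrt T$ when the losses are strongly convex too, and the rate $T^{2/3}$ for smooth losses with $d+1$ evaluations per round.

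Better bounds can be assembled from existing tools, and we take these as the benchmark. With the variance bound of [17], the algorithm of [15] leads to $\tilde O(\sqrt{dT})$ on strongly convex sets, and blocked Frank-Wolfe methods [7], [2] lead to $O(\sqrt{dT}+T^{3/4})$ on general sets. One can also run a fast cutting-plane method [14] in blocks of about $d\log T$ rounds, in the manner of [6], which leads to $\tilde O(\sqrt{dT})$. Each of these bounds exceeds the optimal one by an unbounded factor. This leaves the question: *Does one linear optimization per round suffice for the exact minimax order of two-point regret on every convex set?*

We show that it does. Let the losses be $L$-Lipschitz and let the set have radius at most $R$.

- The expected regret of our algorithm is $O(LR\sqrt{dT})$ for all $d$ and $T$, against an adaptive adversary (Theorem 1). In the high-probability bound, $\log(1/\xi)$ is added to $d$ (Theorem 2).
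- For strongly convex losses, the regret is logarithmic in $T$ on every convex set (Theorem 3).
- With only $Q\le T$ linear optimizations, the regret exceeds $LR\sqrt{dT}$ by a factor of order $\sqrt{T/Q}$ in the worst dimension (Theorem 4). This removes the logarithm from the dimension in Aggarwal's lower bound [2].

The algorithm maintains an outer and an inner polyhedral approximation of the set, each with an associated ellipsoid. The outer ellipsoid acts as a regularizer. A hyperplane that cuts it lowers the regret by enough to pay for a full cutting-plane run. As long as no such hyperplane is found, the inner approximation follows the iterate at a low amortized cost. This dichotomy removes the logarithm.

Several ingredients come from earlier work. Cutting an inscribed ellipsoid is the method of Tarasov, Khachiyan and Erlikh [19], [13]. Spreading oracle calls over blocks follows [7], [12], [2]. Pairing an infeasible iterate with a nearby feasible point follows [6]. Using separating hyperplanes to gain curvature in the regret analysis is related to [16].

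Our results concern oracle complexity, in the model of [2]. Between calls, the algorithm solves explicit convex programs built from earlier oracle answers, and we assume that they are solved exactly. It never projects onto the constraint set, but it needs more arithmetic per round than the methods of [3].

**Notation.** The Euclidean unit ball and sphere in $\mathbb R^d$ are $\mathcal B^d$ and $\mathcal S^d$. For $\Sigma\succ0$, let $\|a\|_\Sigma=\sqrt{a^\top\Sigma a}$. We write $\log_+x=\max\{0,\log x\}$. The letter $C$ denotes a universal constant that may change from line to line.

## II. PRELIMINARIES

In round $t$, the learner plays two points $x_t^+,x_t^-\in\mathcal K$ and observes their losses. The regret is

$$\mathcal R_T=\sum_{t=1}^T\frac{f_t(x_t^+)+f_t(x_t^-)}2-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$

**Assumption 1.** *The set $\mathcal K$ is compact and convex, and $r\mathcal B^d\subseteq\mathcal K\subseteq R\mathcal B^d$ for known $r,R>0$.*

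**Assumption 2.** *Each $f_t:\mathcal K\to\mathbb R$ is convex and $L$-Lipschitz. It may depend on earlier rounds, but not on the learner's randomness in round $t$.*

By rescaling, we take $L=R=1$ in the algorithms and lemmas.

A function $f$ is $\lambda$-strongly convex if $f-\frac\lambda2\|\cdot\|^2$ is convex. If $f$ is also $L$-Lipschitz on $\mathcal K$, comparing two points with their midpoint gives $\frac\lambda8\|x-x'\|^2\le\frac L2\|x-x'\|$. Hence

$$\lambda\,\mathrm{diam}(\mathcal K)\le4L.\tag{1}$$

The three lemmas of this section are proved in the appendix.

### A. Linear optimization oracle

The learner accesses $\mathcal K$ through a fixed oracle $\mathrm{LP}(a)\in\arg\max_{x\in\mathcal K}\langle a,x\rangle$. A call also reveals $h(a)=\max_{x\in\mathcal K}\langle a,x\rangle$.

**Remark 1.** The inner ball in Assumption 1 is not needed for our upper bounds. Obtain $v_0\in\mathcal K$ with one call, and repeat the following step $d$ times. Choose a unit vector $a$ orthogonal to all vectors recorded so far and call $\mathrm{LP}(\pm a)$. If an answer $v$ has $\langle a,v-v_0\rangle\ne0$, keep $v$ and record $v-v_0$. Otherwise record $a$. The kept points and $v_0$ form a simplex spanning the affine hull of $\mathcal K$, which supplies a ball in that hull. Playing $v_0$ meanwhile costs at most $L\,\mathrm{diam}(\mathcal K)\min\{T,2d+1\}$, and recentering at most doubles $R$.

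We use the following separation-or-decomposition routine. Such routines are standard [6], and we claim no novelty for its call count; see [24] for optimal cutting-plane counts in all dimensions.

**Lemma 1.** *Given $y\in\mathcal B^d$ and $\varepsilon>0$, a procedure $\mathrm{DECOMPOSE}(y)$ makes at most $Cd\log(e+1/(d\varepsilon^2))$ calls and returns $x\in\mathcal K$, $a\in\mathcal B^d$ and $h(a)$ such that*
$$\langle a,y\rangle-h(a)\ge\|x-y\|-\varepsilon.$$

### B. Gradient estimates from bandit feedback

Let $\delta=r/(2T)$. Given $x_t\in\mathcal K$, draw $u_t$ uniformly from $\mathcal S^d$ and set

$$x_t^\pm=(1-\delta/r)x_t\pm\delta u_t\in\mathcal K,\qquad g_t=\frac d{2\delta}\big(f_t(x_t^+)-f_t(x_t^-)\big)u_t.\tag{2}$$

Let $\mathbb E_t$ be the expectation over $u_t$, given the past and $f_t$. Put $\bar g_t=\mathbb E_tg_t$ and $\zeta_t=g_t-\bar g_t$.

**Lemma 2** (cf. [5], [17])**.** *(a) We have $\|\bar g_t\|\le1$. If $f_t$ is $\lambda$-strongly convex with $\lambda\ge0$, then for all $x\in\mathcal K$,*
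$$\frac{f_t(x_t^+)+f_t(x_t^-)}2-f_t(x)\le\langle\bar g_t,x_t-x\rangle-\frac\lambda2\|x_t-x\|^2+\frac7T.$$

*(b) We have $\mathbb E_t\exp(\|\zeta_t\|^2/(Cd))\le2$. If $\|a\|\le1$ and $|\eta|\le1/C$, then $\mathbb E_t\exp(\eta\langle a,\zeta_t\rangle)\le\exp(C\eta^2)$.*

### C. Regularized inscribed ellipsoids

A pair $(y,\Sigma)$ with $\Sigma\succ0$ represents the ellipsoid $y+\Sigma^{1/2}\mathcal B^n$. It lies in the halfspace $\{\langle a,\cdot\rangle\le b\}$ exactly when $\langle a,y\rangle+\|a\|_\Sigma\le b$. For an $n\times n$ matrix $A\succ0$, define

$$\psi(A)=\tfrac12(\operatorname{tr}A-\log\det A-n)\ge0.$$

Note that $\psi(\rho^2I)\le n\log(1/\rho)$ for $0<\rho\le1$.

An *ellipsoid program* with scale $\sigma$ minimizes

$$\varphi(y)+\frac{\|y\|^2}{2\sigma^2}+\psi(\Sigma/\sigma^2)\tag{3}$$

over the ellipsoids contained in finitely many given halfspaces. Here $\varphi$ is affine, possibly restricted to $y\in\mathcal B^n$. The program is convex in $(y,\Sigma^{1/2})$.

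**Lemma 3.** *A feasible ellipsoid program has a unique solution $(y,\Sigma)$. Let $F$ be its value.*

*(a) We have $\Sigma\preceq\sigma^2I$.*

*(b) A feasible pair $(y',\Sigma')$ of value $F+\Delta$ satisfies $\|y'-y\|^2\le2\sigma^2\Delta$.*

*(c) Call a halfspace $\{\langle a,\cdot\rangle\le b\}$ with $a\neq0$ a **cut** if $b\le\langle a,y\rangle+\frac12\|a\|_\Sigma$. Adding a cut raises the value by at least $1/144$.*

*(d) If $\langle\vartheta,\cdot\rangle$ is added to $\varphi$, the new center $y'$ and value $F'$ satisfy $F'\ge F+\langle\vartheta,y'\rangle$ and $\|y'-y\|\le2\sigma^2\|\vartheta\|$. If $\|\vartheta\|_\Sigma<1/10$, then also $\|y'-y\|_{\Sigma^{-1}}\le9\|\vartheta\|_\Sigma$.*

## III. IMPROVED REGRET BOUNDS FOR GENERAL CONVEX SETS

### A. Bandit feedback and convex loss function

The algorithm takes a horizon $T$, a center $c\in\mathcal K$ and a weight $\mu>0$. Let $s_0\ge1$ be a universal constant, fixed in the proof of Lemma 8. Define

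$$\ell=\log\Big(e+\frac{\mu^2}{d^3}\Big),\qquad\varepsilon=\frac{s_0d}\mu,\qquad\sigma=\begin{cases}\varepsilon&\text{if }T\le d^2\ell^2,\\ \ell\varepsilon&\text{otherwise,}\end{cases}\tag{4}$$

and put $\tau=\mu\sigma^2$ and $n=d+1$. Note that $\log(e+1/(d\varepsilon^2))\le\ell$.

The state consists of a vector $\theta$, a finite set $V\subset\mathcal K$, and a list $\mathcal H$ of halfspaces of the form

$$H(a)=\{x:\langle a,x\rangle\le h(a)+\varepsilon\|a\|\}.$$

Two programs are solved again whenever the state changes.

The *outer program* minimizes

$$\langle\theta,y\rangle+\frac\mu2\|y-c\|^2+\tau\psi(\Sigma/\sigma^2)\tag{5}$$

over ellipsoids that have $\|y\|\le1$ and lie in every halfspace of $\mathcal H$. After division by $\tau$, it has the form (3). The pair $(x,\varepsilon^2I)$ is feasible for every $x\in\mathcal K$. From now on, $(y,\Sigma)$ denotes the current solution.

The *inner program* is defined when $V\ne\emptyset$. Its variable is an ellipsoid $(q,\Gamma)$ in $\mathbb R^n$, where $q=(w,\beta)\in\mathbb R^d\times\mathbb R$. It minimizes

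$$\beta-\langle w,y\rangle+\frac{\varepsilon^2}{2n}\|q\|^2+\psi(\varepsilon^2\Gamma/n)\tag{6}$$

over ellipsoids in the halfspaces $\{\langle(v,-1),\cdot\rangle\le0\}$, $v\in V$. This is (3) with scale $\sqrt n/\varepsilon$. We write $(q,\Gamma)$ for its solution and $\Phi$ for its value.

A *test* links the two programs and uses two calls. Choose $p=(p_w,p_\beta)\in\frac12\Gamma^{1/2}\mathcal B^n$ maximizing $\|p_w\|_\Sigma$, which is an eigenvector computation. Set $(w_\pm,\beta_\pm)=q\pm p$ and $v_\pm=\mathrm{LP}(w_\pm)$. There are three outcomes.

1. *Inner cut.* If $h(w_\pm)>\beta_\pm$ for some sign, add the corresponding $v_\pm$ to $V$. This is a cut for (6), because $a=(v_\pm,-1)$ satisfies $0<\langle a,q\pm p\rangle\le\langle a,q\rangle+\frac12\|a\|_\Gamma$.
2. *Outer cut.* Otherwise, if $H(w_\pm)$ is a cut for (5) for some sign, add one such halfspace to $\mathcal H$ and set $V=\emptyset$.
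3. Otherwise, the test *passes*.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 with $c=0$ and $\mu=\sqrt{dT}$ plays only points of $\mathcal K$, makes at most one oracle call in each round, and satisfies*
$$\mathbb E[\mathcal R_T]\le C\,LR\sqrt{dT}.$$

**Algorithm 1** Two-point bandit algorithm with inscribed ellipsoids

```
Inputs: horizon T, center c, weight μ
Initialization: θ = 0, ℋ = ∅, V = {c}, x̄_1 = c, G_0 = 0
for phase j = 1, 2, ... (stop after T rounds in total) do
    start UPDATE(G_{j-1})
    repeat, one round t at a time,
        let UPDATE make its next oracle call, if it has one
        set x_t = x̄_j, play x_t^+ and x_t^-, and form g_t by (2)
    until the phase has at least d rounds and UPDATE has returned
    x̄_{j+1} = the point returned by UPDATE
    G_j = the sum of g_t over the phase
end for
```

**Algorithm 2** UPDATE($G$)

```
θ* = θ + G
while V ≠ ∅ do
    run a test
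    if the test passes then
        if θ = θ* then return the point of conv(V) nearest to y
        move θ toward θ* by the distance min{ μσ/(500n), ‖θ* − θ‖ }
    end if
end while
θ = θ*
(x, a) = DECOMPOSE(y)
if ‖x − y‖ ≤ 3ε then set V = {x}, else add H(a) to ℋ
return x
```

When $H(a)$ is added after DECOMPOSE, Lemma 1 gives $\langle a,y\rangle>h(a)+2\varepsilon$. So $H(a)$ is a cut for (5), and we count it as an outer cut too.

The proof of Theorem 1 rests on five lemmas. The constants $C$ in Lemmas 4–7 do not depend on $s_0$.

**Lemma 4.** *Define $\kappa\ge0$ by $\|q\|^2+\operatorname{tr}\Gamma=(n\kappa/\varepsilon)^2$, and let $D=\operatorname{dist}(y,\operatorname{conv}V)$. Then*
$$\beta-\langle w,y\rangle=n(1-\kappa^2),\qquad D\le\sqrt2\,\kappa\varepsilon,\qquad\Phi\le Cd\ell.$$
*If $D\le3\varepsilon$, then $\Phi\ge-5n$.*

*Proof.* Let $\rho=\min\{n,\sqrt n/\varepsilon\}$. The ball with center $(0,\sqrt2\rho)$ and radius $\rho$ is feasible for (6). Its value is at most $\sqrt2n+1+n\log_+(1/(\varepsilon\sqrt n))\le Cd\ell$.

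The pair $(tq,t^2\Gamma)$ is feasible for all $t>0$. The derivative of (6) along this curve vanishes at $t=1$, which gives the identity.

If $D>0$, take a unit vector $w^*$ with $\beta^*:=\max_{v\in V}\langle w^*,v\rangle=\langle w^*,y\rangle-D$. Then $|\beta^*|\le1$. Translating the ellipsoid in the direction $(w^*,\beta^*)$ preserves feasibility, so
$$0\le-D+\frac{\varepsilon^2}n\langle q,(w^*,\beta^*)\rangle\le-D+\sqrt2\,\kappa\varepsilon.$$

Finally, $\beta\ge\langle w,x\rangle$ for all $x\in\operatorname{conv}V$. If $D\le3\varepsilon$, this gives $\Phi\ge-3\varepsilon\|q\|+\frac{\varepsilon^2}{2n}\|q\|^2\ge-\frac92n$. □

**Lemma 5.** *If a test passes, then $\operatorname{dist}(y,\operatorname{conv}V)\le3\varepsilon$. If $\theta$ is then changed by a vector $\vartheta$ with $\|\vartheta\|\le\mu\sigma/(500n)$, the value $\Phi$ decreases by at most $63n\|\vartheta\|/(\mu\sigma)$.*

*Proof.* Neither kind of cut occurred, so for both signs
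$$\tfrac12\|w_\pm\|_\Sigma\le h(w_\pm)-\langle w_\pm,y\rangle+\varepsilon\|w_\pm\|\le\beta_\pm-\langle w_\pm,y\rangle+\varepsilon\|w_\pm\|.$$
Also $\|w_+\|+\|w_-\|\le2\sqrt{\|w\|^2+\|p_w\|^2}\le2n\kappa/\varepsilon$. Summing over the signs and using Lemma 4 gives

$$\max\{\|w\|_\Sigma,\|p_w\|_\Sigma\}\le\frac{\|w_+\|_\Sigma+\|w_-\|_\Sigma}2\le2n(1+\kappa-\kappa^2)\le\frac52n.\tag{7}$$

In particular $1+\kappa-\kappa^2\ge0$. Hence $\kappa<2$, and Lemma 4 gives the distance bound.

Let $y'$ be the outer center after the change, and put $\chi=\|y'-y\|_{\Sigma^{-1}}$. Lemma 3(a) gives $\|\vartheta/\tau\|_\Sigma\le\|\vartheta\|/(\mu\sigma)<1/10$. By Lemma 3(d),
$$\chi\le\frac{9\|\vartheta\|}{\mu\sigma}<\frac1{50n}.$$

The linear term of (6) changes by $\vartheta'=(y-y',0)$. By (7) and the choice of $p$,
$$|\langle\vartheta',q\rangle|\le\tfrac52n\chi,\qquad\|\vartheta'\|_\Gamma=2\max_{p'\in\frac12\Gamma^{1/2}\mathcal B^n}\langle p'_w,y-y'\rangle\le5n\chi<\tfrac1{10}.$$
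Applying Lemma 3(d) to (6), we find that $\Phi$ decreases by at most $\frac52n\chi+9\|\vartheta'\|_\Gamma^2\le7n\chi$. □

For Lemmas 6–8, let $T\ge d$ and consider a run of at most $T$ rounds. Let its phases have lengths $B_1,\dots,B_J$, so that $J\le2T/d$. For the analysis, the last update is run to completion. Let $M$ be the total number of outer cuts, and put

$$s=\frac{\mu\sigma}d,\qquad S=\sum_{j=1}^J\|G_j\|^2,\qquad N=\sum_{j=1}^J\Big\|\sum_{t\in\text{phase }j}\zeta_t\Big\|^2.$$

**Lemma 6.** *Every update terminates, and*
$$\sum_jB_j^2\le C\min\Big\{d\ell T+\frac S{s^2},\ \ dT+d^2\ell^2(M+1)+\frac{\ell^2S}{s^2}\Big\}.$$

*Proof.* Let $b_j=\|G_{j-1}\|/s$, and let $k_j$ be the number of inner cuts in phase $j$.

While $V\ne\emptyset$, the value $\Phi$ changes in only two ways. An inner cut raises it by at least $1/144$. The moves of $\theta$ in phase $j$ lower it by at most $126b_j$ in total, by Lemma 5. Moreover, $\Phi\le Cd\ell$ throughout.

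We have $\operatorname{dist}(y,\operatorname{conv}V)\le3\varepsilon$ whenever $V$ is initialized, and whenever an update starts with $V\ne\emptyset$. At these times $\Phi\ge-5n$. The set $V$ is initialized at most $M+1$ times. Accounting for $\Phi$ over one phase, and then over each whole period in which $V$ stays nonempty, gives

$$k_j\le C(d\ell+b_j),\qquad\sum_jk_j\le C\Big(d\ell(M+1)+\sum_jb_j\Big).\tag{8}$$

In phase $j$, at most $1000b_j+2$ tests pass and at most one test gives an outer cut. So the update terminates.

DECOMPOSE runs at most once per phase. It runs at most $M$ times in total, because an outer cut occurs before its first run and between any two runs. Let $E_j$ be $2k_j+2000b_j$ plus the number of calls made by DECOMPOSE in phase $j$. Then $B_j\le6d+E_j$. By Lemma 1, both bounds in (8) hold with $E_j$ in place of $k_j$.

If $0\le X\le C(d\ell+b_j)$, then Young's inequality gives $X^2\le C(d\ell X+b_j^2)$. Taking $X=B_j$ and summing proves the first bound. Taking $X=E_j$ gives
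$$\sum_jB_j^2\le72d^2J+2\sum_jE_j^2\le C\Big(dT+d^2\ell^2(M+1)+\sum_j(d\ell b_j+b_j^2)\Big).$$
The second bound follows from $d\ell b_j\le d^2+\ell^2b_j^2$. □

By Lemma 6, an outer cut adds order $d^2\ell^2$ to the sum of squared phase lengths. The next lemma shows that it also lowers the regret bound.

**Lemma 7.** *For every $x\in\mathcal K$,*
$$\sum_t\langle g_t,x_t-x\rangle\le\frac\mu2\|x-c\|^2+\tau d\log\frac\sigma\varepsilon+2\mu\varepsilon^2J+\frac{42S}\mu-\frac{\tau M}{288}.$$

*Proof.* Append an update $J+1$ that only adds $G_J$ to $\theta$. Let $\omega_j$ be the increase in the value of (5) caused by outer cuts in update $j$, and let $W=\sum_j\omega_j$. Lemma 3(c) gives $W\ge\tau M/144$.

Let $\pi_j$ be the total distance traveled by $y$ in update $j$, with $\pi_0=0$. An update makes at most two outer cuts, so Lemma 3(b) and (d) give

$$\pi_j\le\frac{2\|G_{j-1}\|}\mu+2\sqrt{\frac{\omega_j}\mu}.\tag{9}$$

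Let $y_j$ be the center at the end of update $j$, with $y_0=c$. We claim that $\|\bar x_{j+1}-y_j\|\le3\varepsilon+2\pi_j$. The distance is at most $3\varepsilon$ unless the update ends by adding $H(a)$. In that case, let $y$ be the center just before this addition. Since $\langle a,y_j\rangle\le h(a)+\varepsilon$, Lemma 1 gives
$$\|\bar x_{j+1}-y\|\le\langle a,y-y_j\rangle+2\varepsilon\le\pi_j+2\varepsilon,$$
and the claim follows.

The vector $G_j$ is added to $\theta$ during update $j+1$, in pieces that are nonnegative multiples of $G_j$. By Lemma 3(d), a piece $\vartheta$ changes the value of (5) by at least $\langle\vartheta,y'\rangle$, where $y'$ is the resulting center. By the claim,
$$\|y'-\bar x_j\|\le3\varepsilon+2\pi_{j-1}+\pi_j+\pi_{j+1}.$$

The value of (5) starts at $0$, and its final value is at most that of $(x,\varepsilon^2I)$. Summing all changes yields
$$\sum_j\langle G_j,\bar x_j-x\rangle\le\frac\mu2\|x-c\|^2+\tau d\log\frac\sigma\varepsilon-W+\sum_j\|G_j\|(3\varepsilon+2\pi_{j-1}+\pi_j+\pi_{j+1}).$$
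By (9) and the Cauchy–Schwarz inequality, the last sum is at most
$$3\varepsilon\sqrt{JS}+\frac{8S}\mu+8\sqrt{\frac{SW}\mu}\le2\mu\varepsilon^2J+\frac{42S}\mu+\frac W2.$$
The bound $W\ge\tau M/144$ completes the proof. □

**Lemma 8.** *If $s_0$ is a large enough universal constant, then for every realization and every $x\in\mathcal K$,*
$$\sum_t\langle g_t,x_t-x\rangle\le\frac\mu2\|x-c\|^2+\frac C\mu\Big(dT+N+d\ell\min\{T,d^2\ell^2\}\Big).$$

*Proof.* Since $\|\bar g_t\|\le1$, we have $S\le2\sum_jB_j^2+2N$. Also $\mu\varepsilon^2J\le2s_0^2dT/\mu$.

Suppose that $T\le d^2\ell^2$. Then $\sigma=\varepsilon$ and $s=s_0$. For large $s_0$, the term $S/s_0^2$ in the first bound of Lemma 6 can be absorbed, so $S\le C(d\ell T+N)$. Lemma 7 gives the result.

Suppose that $T>d^2\ell^2$. Then $s=s_0\ell$ and $\tau=s_0^2d^2\ell^2/\mu$. For large $s_0$, the second bound of Lemma 6 gives
$$S\le C_1\big(dT+N+d^2\ell^2(M+1)\big),$$
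where $C_1$ does not depend on $s_0$. After substitution in Lemma 7, the coefficient of $M$ is
$$\frac{d^2\ell^2}\mu\Big(42C_1-\frac{s_0^2}{288}\Big).$$
We take $s_0$ large enough that this is nonpositive. Finally, $\tau d\log(\sigma/\varepsilon)\le s_0^2d^3\ell^3/\mu$. □

*Proof of Theorem 1.* Feasibility and the limit of one call per round hold by construction. Since $\mathcal R_T\le2T$, we may assume that $T\ge d$.

If $\mu^2\le d^3$, then $\ell\le2$. Otherwise $d^3\ell^3\le C\mu^2$. Hence $d\ell\min\{T,d^2\ell^2\}\le C\mu^2$ for every $\mu\ge\sqrt{dT}$. For such $\mu$, Lemmas 2(a) and 8 give

$$\mathcal R_T\le C\Big(\mu+\frac N\mu\Big)-\sum_t\langle\zeta_t,x_t\rangle+\Big\|\sum_t\zeta_t\Big\|.\tag{10}$$

Both $x_t$ and the index of the phase containing round $t$ are determined before $u_t$ is drawn. So $\mathbb E\langle\zeta_t,x_t\rangle=0$, and orthogonality of martingale differences gives
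$$\mathbb EN=\mathbb E\Big\|\sum_t\zeta_t\Big\|^2=\sum_t\mathbb E\|\zeta_t\|^2\le CdT.$$
Taking expectations in (10) with $\mu=\sqrt{dT}$ finishes the proof. □

For $T\ge d$, no two-point algorithm has a better order of regret, even on a known ball. Duchi et al. [4] proved this for losses whose Lipschitz constants are bounded in mean square. Appendix D gives a version under Assumption 2.

Inequality (10) holds for every realization, so it also yields a tail bound.

**Theorem 2.** *Let $\xi\in(0,1)$ and $\Lambda=\log(4/\xi)$. With probability at least $1-\xi$, Algorithm 1 with $c=0$ and $\mu=\sqrt{T(d+\Lambda)}$ satisfies*
$$\mathcal R_T\le C\,LR\sqrt{T(d+\Lambda)}.$$

*Proof.* We may assume that $d+\Lambda\le T$. Let $a_t\in\mathcal B^d$ be any sequence with $a_t$ determined before $u_t$ is drawn. By Lemma 2(b) and Markov's inequality, each of the bounds

$$\sum_t\langle a_t,\zeta_t\rangle\le C\sqrt{T\Lambda},\qquad\sum_t\|\zeta_t\|^2\le CdT\tag{11}$$

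fails with probability at most $e^{-\Lambda}$. For the first one, take $\eta=\sqrt{\Lambda/T}/C$.

Let $Z_t=\sum_{i\le t}\zeta_i$ and $Y_t=\sqrt{dT+\|Z_t\|^2}$. Concavity of the square root gives
$$Y_t\le Y_{t-1}+\Big\langle\frac{Z_{t-1}}{Y_{t-1}},\zeta_t\Big\rangle+\frac{\|\zeta_t\|^2}{2\sqrt{dT}}.$$
Thus (11) implies $\|Z_T\|\le C\mu$.

Now repeat the argument in $(\mathbb R^d)^T$, adding $\zeta_t$ to the component indexed by the phase of round $t$. The final vector has squared norm $N$, so $N\le C\mu^2$. Finally, apply (11) with $a_t=-x_t$. We have used four events, and on their intersection (10) gives $\mathcal R_T\le C\mu$. □

### B. Bandit feedback and strongly convex loss function

For $\lambda$-strongly convex losses, we restart from averages over epochs of doubling length, as in [11]. By (1), we may take $R=4L/\lambda$. After rescaling, $L=R=1$ and $\lambda=4$.

**Algorithm 3** Strongly convex variant

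```
Initialization: c_0 = 0; use δ = r/(2T) in all epochs
for epoch i = 0, 1, ... (stop after T rounds in total) do
    run Algorithm 1 with horizon T_i = 2^i d, center c_i, weight μ_i = 2 T_i
    c_{i+1} = the average of x_t over the epoch
end for
```

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, and that the losses are $\lambda$-strongly convex and fixed in advance. Algorithm 3 makes at most one oracle call in each round and satisfies*
$$\mathbb E[\mathcal R_T]\le\frac{CL^2d}\lambda\Big(\log\Big(2+\frac Td\Big)+\log^2(2d)\Big).$$

*Proof.* Let $x$ be the best fixed decision. It is deterministic, so $\mathbb E\langle\zeta_t,x_t-x\rangle=0$. In every completed epoch, Jensen's inequality gives
$$\frac\lambda2\sum_{t\in\text{epoch }i}\|x_t-x\|^2\ge2T_i\|c_{i+1}-x\|^2=\frac{\mu_{i+1}}2\|c_{i+1}-x\|^2.$$
The negative terms of Lemma 2(a) in epoch $i$ therefore cancel the first term of Lemma 8 in epoch $i+1$. In epoch $0$, that term is at most $d$.

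In epoch $i$, we have $\mathbb EN\le CdT_i$ and $\ell=\log(e+4^{i+1}/d)\le C(i+1)$. Hence
$$\mathbb E[\mathcal R_T]\le7+d+Cd\sum_i\Big(1+\min\{i+1,\ d(i+1)^32^{-i}\}\Big).$$
There are $O(\log(2+T/d))$ epochs. The minima with $i\le2\log_2(2d)$ sum to $O(\log^2(2d))$. Each remaining minimum is at most $(i+1)^32^{-i/2}$, and these sum to $O(1)$. □

Projected gradient descent with the estimator (2) has regret $O(L^2d\log T/\lambda)$. Theorem 3 matches this up to an additive term that does not depend on $T$.

## IV. LOWER BOUND ON THE NUMBER OF LINEAR OPTIMIZATIONS

We use the model of [2]. The learner knows $d,T,r,R,L$ and learns about $\mathcal K$ only from the oracle. It must be feasible almost surely on every instance consistent with this information. It may be randomized, and it may see each loss, defined on all of $\mathbb R^d$, after playing. Replacing two played points by their midpoint cannot increase the regret, so we consider one point per round.

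We need the following fact [2, Section 4.2]. *If $\mathcal K$ is a polytope and the oracle returns the first optimal vertex in a fixed order, then almost surely every played point lies in the convex hull of $r\mathcal B^d$ and the earlier answers.* The reason is that this hull is itself a consistent constraint set, and only finitely many such hulls can occur.

**Theorem 4.** *Let $Q\ge1$, $d\ge68\sqrt Q$ and $T\ge4\sqrt Q$. There is a set $\mathcal K\subset\mathbb R^d$ satisfying Assumption 1, with a fixed oracle, such that every learner making at most $Q$ calls has*
$$\mathbb E[\mathcal R_T]\ge\frac{LRT}{64\,Q^{1/4}}$$
*on some fixed sequence of $L$-Lipschitz convex losses.*

The set below, a cube times a simplex, is Aggarwal's [2]. His losses use order $\log Q$ new coordinates per stage to make all earlier answers useless. Ours use one new coordinate per stage and put harmonic weights on the previous ones, so the chance that an answer remains useful decays geometrically with its age.

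*Proof.* By scaling, take $L=1$ and $R=\sqrt2$. Let $m=\lceil3\sqrt Q\rceil\le4\sqrt Q$ and $k=d-m+1\ge16m$. Define
$$\mathcal K=[-m^{-1/2},m^{-1/2}]^m\times\Big\{w\in\mathbb R^k:w\ge0,\ \sum_iw_i=1\Big\}.$$
Identify its affine hull with $\mathbb R^d$, placing the origin at its center. Assumption 1 then holds with $r=1/d$. The oracle returns the first optimal vertex in a fixed order.

Draw independent uniform signs $\eta_1,\dots,\eta_m$. Use $m$ stages of $\lfloor T/m\rfloor$ rounds, followed by zero losses. The loss in stage $j$ is
$$f(z,w)=\tfrac12\big(D_j(z)+\|w\|\big),\qquad D_j(z)=\sum_{l\le j}\frac{m^{-1/2}-\eta_lz_l}{j-l+1},$$
where $\|w\|$ is the norm in $\mathbb R^k$. This loss is convex, and its Lipschitz constant is at most $\frac12\sqrt{\pi^2/6+1}<1$. Every term of $D_j$ is nonnegative on $\mathcal K$. The point with $z=\eta/\sqrt m$ and uniform $w$ minimizes all the losses, and its value in each stage is $1/(2\sqrt k)\le1/(8\sqrt m)$.

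Call an answer *useful* in stage $j$ in either of two cases:

- it was received in stage $j$;
- it was received in stage $j-i$ with $i\ge1$, and its signs differ from $\eta$ in fewer than $i/4$ of the coordinates $j-i+1,\dots,j$.

Those $i$ signs of $\eta$ are independent of the history through stage $j-i$. By Hoeffding's inequality, the second case has conditional probability at most $e^{-i/8}$. The expected number of useful answers, summed over all stages, is therefore at most
$$Q\sum_{i\ge0}e^{-i/8}\le9Q\le m^2.$$
So, in expectation, at least $3m/4$ stages have at most $4m$ useful answers.

Consider a point played in such a stage $j$. Write it as a convex combination of earlier answers and a point of $r\mathcal B^d$, and let $\alpha$ be the weight on useful answers. All other answers, and all points of the ball, have $D_j\ge1/(2\sqrt m)$. Hence $D_j(z)\ge(1-\alpha)/(2\sqrt m)$. Also, $w$ has mass at least $\alpha$ on at most $4m$ coordinates, so $\|w\|\ge\alpha/(2\sqrt m)$.

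The loss of this point is thus at least $1/(4\sqrt m)$, and the round contributes at least $1/(8\sqrt m)$ to the regret. No round contributes a negative amount. Consequently,
$$\mathbb E[\mathcal R_T]\ge\frac{3m}4\cdot\frac T{2m}\cdot\frac1{8\sqrt m}\ge\frac{3T}{128\,Q^{1/4}}\ge\frac{LRT}{64\,Q^{1/4}}.$$
Some fixed choice of signs attains this average. □

For $1\le Q\le T$ and $T\ge16$, taking $d=\lceil68\sqrt Q\rceil$ in Theorem 4 gives

$$\mathbb E[\mathcal R_T]\ge\frac1{540}\sqrt{\frac TQ}\;LR\sqrt{dT}.$$

Thus the guarantee of Theorem 1 requires $Q=\Omega(T)$.

The factor $\sqrt{T/Q}$ is also attainable. Treat each group of $b=\lceil T/Q\rceil$ rounds as one round of Algorithm 1, passing it $1/b$ times the sum of the group's estimates. The proof of Theorem 1 then gives regret $O(bLR\sqrt{dQ})=O(\sqrt{T/Q}\,LR\sqrt{dT})$ with at most $Q$ calls.

## V. CONCLUSION

With two-point feedback, one linear optimization per round attains the minimax regret $\Theta(LR\sqrt{dT})$ for $T\ge d$, without curvature of the set or smoothness of the losses. No algorithm with $o(T)$ calls has this guarantee in all dimensions. Two questions remain open: whether the additive term $d\log^2d$ in Theorem 3 is necessary, and whether Theorem 1 can be achieved at the arithmetic cost of a Frank-Wolfe step.

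## APPENDIX

### A. Proof of Lemma 3

The argument adapts the method of inscribed ellipsoids [19], [13] to the objective (3). A minimizer exists because the feasible sublevel sets are compact. Lowering an eigenvalue of $\Sigma$ that exceeds $\sigma^2$ to $\sigma^2$ preserves feasibility and decreases $\psi$. This proves (a).

Let $(y',\Sigma')$ be feasible with value $F+\Delta$. Write
$$y'=y+\Sigma^{1/2}z,\qquad\Sigma'=\Sigma^{1/2}X^2\Sigma^{1/2},\qquad A=\Sigma/\sigma^2,$$
with $X\succ0$ symmetric. The constraints are convex in $(z,X)$. Up to a constant, the objective is
$$\varphi(y')+\frac{\|y'\|^2}{2\sigma^2}+\frac12\operatorname{tr}(AX^2)-\log\det X.$$
Every term is convex, and the minimum is at $(0,I)$. Strong convexity of the second term gives (b).

We now compare the minimizer with two other feasible ellipsoids. The first is the midpoint $(z/2,(I+X)/2)$. Its value is at most
$$F+\frac\Delta2-\frac12\sum_i\log\frac{(1+\nu_i)^2}{4\nu_i},$$
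where the $\nu_i$ are the eigenvalues of $X$. Each summand is nonnegative and the value is at least $F$. Therefore

$$(\nu_i-1)^2\le4\nu_i(e^\Delta-1)\quad\text{for all }i.\tag{12}$$

The second ellipsoid has center $(y+y')/2$ and matrix $\Sigma''=\Sigma^{1/2}(X+zz^\top/4)\Sigma^{1/2}$. To check feasibility, take a constraint $\{\langle a,\cdot\rangle\le b\}$ and put $\tilde a=\Sigma^{1/2}a$. The slacks $\alpha=b-\langle a,y\rangle$ and $\alpha'=b-\langle a,y'\rangle$ satisfy
$$\alpha\ge\|\tilde a\|,\qquad\alpha'\ge\|X\tilde a\|,\qquad\alpha-\alpha'=\langle\tilde a,z\rangle.$$
Hence $\|a\|_{\Sigma''}^2\le\alpha\alpha'+(\alpha-\alpha')^2/4=((\alpha+\alpha')/2)^2$, as required.

Compare each part of its value with the average over the two original ellipsoids.

- The terms depending on the center are smaller by at least $z^\top Az/8$.
- The trace term is larger by at most $z^\top Az/8$, because $X\preceq(I+X^2)/2$.
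- The determinant term is smaller by exactly $\frac12\log(1+z^\top X^{-1}z/4)$.

Since its value is at least $F$, we obtain

$$z^\top X^{-1}z\le4(e^\Delta-1).\tag{13}$$

If $\Delta\le1/10$, then $e^\Delta-1\le1.06\Delta$, and (12) forces $\nu_i<2$. So (12) and (13) give

$$\|z\|\le3\sqrt\Delta,\qquad\|X-I\|_{\mathrm{op}}\le3\sqrt\Delta.\tag{14}$$

The case $\Delta=0$ proves uniqueness. If $\Delta>1/10$, apply (14) at the fraction $1/(10\Delta)$ of the segment from $(0,I)$ to $(z,X)$, where the excess value is at most $1/10$. Thus, for every $\Delta$,

$$\|z\|\le\max\{3\sqrt\Delta,10\Delta\}.\tag{15}$$

For (c), suppose that $\Delta<1/144$. Then both norms in (14) are below $1/4$. For the normal $a$ of a cut, this gives
$$\langle a,y'\rangle+\|a\|_{\Sigma'}=\langle a,y\rangle+\langle\tilde a,z\rangle+\|X\tilde a\|>\langle a,y\rangle+\tfrac12\|a\|_\Sigma,$$
so $(y',\Sigma')$ violates the cut.

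For (d), let $F+\Delta$ be the old objective at the new solution. Then $F'=F+\Delta+\langle\vartheta,y'\rangle$, and optimality gives $0\le\Delta\le\langle\vartheta,y-y'\rangle$. Together with (b), this proves the first two claims. It also gives $\Delta\le\|\vartheta\|_\Sigma\|z\|$. If $\|\vartheta\|_\Sigma<1/10$ and $z\ne0$, then $10\Delta<\|z\|$. In that case (15) yields $\|z\|^2\le9\Delta\le9\|\vartheta\|_\Sigma\|z\|$. □

### B. Proof of Lemma 1

Start with $U=\{0\}\subset\mathcal K$, $a=0$ and $\gamma=0$. While $\operatorname{dist}(y,\operatorname{conv}U)>\gamma+\varepsilon$, do the following.

1. Solve the ellipsoid program in $\mathbb R^d$ with scale $d^{-1/2}$, with $\varphi=0$ restricted to $\mathcal B^d$, and with halfspaces $\{\langle v-y,\cdot\rangle\le-\gamma\}$ for $v\in U$. Let $w$ be its center.
2. Add $v=\mathrm{LP}(w)$ to $U$. If $\langle w,y-v\rangle>\gamma$, set $a=w$ and $\gamma=\langle w,y-v\rangle$.

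At the end, return $a$ and the point $x$ of $\operatorname{conv}U$ nearest to $y$. Since $\gamma=\langle a,y\rangle-h(a)$ throughout, the output has the required property.

While the loop condition holds, some unit vector $w^*$ satisfies $\langle v-y,w^*\rangle\le-\gamma-\varepsilon$ for all $v\in U$. Since $\|v-y\|\le2$, the ball around $w^*$ of radius $\min\{\varepsilon/2,d^{-1/2}\}$ is feasible. The value of the program therefore lies between $0$ and $d/2+d\log_+(2/(\varepsilon\sqrt d))$.

If the loop continues after step 2, then $v\ne y$ and $-\gamma\le\langle v-y,w\rangle$. So the new halfspace is a cut, and the old halfspaces can only tighten. By Lemma 3(c), the value rises by at least $1/144$ between consecutive iterations. This gives the call count. □

### C. Proof of Lemma 2

Extend $f_t$ to a convex $1$-Lipschitz function on $\mathbb R^d$. Let $\hat f(x)$ be its average over $x+\delta\mathcal B^d$, and put $\rho=\delta/r=1/(2T)$. Then $\hat f$ is $1$-Lipschitz, satisfies $f_t\le\hat f\le f_t+\delta$, and is $\lambda$-strongly convex on $(1-\rho)\mathcal K$. The identity $\nabla\hat f(x)=\frac d\delta\mathbb E[f_t(x+\delta u)u]$ of [5] gives $\bar g_t=\nabla\hat f((1-\rho)x_t)$. In particular, $\|\bar g_t\|\le1$.

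Since $\delta\le\rho$, the left side of (a) is at most
$$\hat f((1-\rho)x_t)-\hat f((1-\rho)x)+3\rho\le(1-\rho)\langle\bar g_t,x_t-x\rangle-\frac{\lambda(1-\rho)^2}2\|x_t-x\|^2+3\rho.$$
Replacing $1-\rho$ by $1$ costs at most $2\rho$ in the first term. By (1), it costs at most $8\rho$ in the second. Since $13\rho\le7/T$, this proves (a).

For (b), write $g_t=d\,\phi(u_t)u_t$, where $\phi$ is odd and $1$-Lipschitz on $\mathcal S^d$. A mean-zero $1$-Lipschitz function on the sphere has sub-Gaussian norm at most $C/\sqrt d$ [20, Theorem 5.1.4]. So $\|g_t\|$ has sub-Gaussian norm at most $C\sqrt d$.

The sub-exponential norm of a product is at most the product of the sub-Gaussian norms [20, Lemma 2.7.7]. Thus $\langle a,g_t\rangle=d\,\phi(u_t)\langle a,u_t\rangle$ has sub-exponential norm at most $C$. Subtracting $\bar g_t$ changes only the constants. The two claims are the standard exponential-moment forms of these bounds [20, Propositions 2.5.2 and 2.7.1]. □

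### D. Optimality of Theorem 1

We show that on $\mathcal K=\mathcal B^d$, for $T\ge d$, every two-point algorithm has expected regret at least $\sqrt{dT}/100$ on some sequence of $1$-Lipschitz linear losses.

The density $\cos^2(\pi z/2)$ on $[-1,1]$ has Fisher information $\pi^2$. Its variance is $\frac13-\frac2{\pi^2}<0.131$, and its mean absolute value is $\frac12-\frac2{\pi^2}>0.297$. Let $Z_0,\dots,Z_T$ be independent vectors whose coordinates are independent with this density. Put
$$\Delta=\sqrt{\frac d{20T}},\qquad\theta=\Delta Z_0,\qquad f_t(x)=\frac{\langle\theta+Z_t,x\rangle}{2\sqrt d}.$$
These losses are $1$-Lipschitz.

Given the past and the learner's randomness, the law of a round's feedback depends on $\theta$ through two linear forms. Its Fisher information matrix therefore has rank at most two. It is also dominated by $\pi^2I$, the information in $\theta+Z_t$. By the chain rule, the information in all the feedback has trace at most $2\pi^2T$.

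The van Trees inequality [9] bounds the mean squared error of any estimator from below by $d^2$ divided by the sum of the traces of the data and prior information. So the posterior mean $\hat\theta_t$ before round $t$ satisfies
$$\mathbb E\|\theta-\hat\theta_t\|^2\ge\frac{d^2}{2\pi^2T+\pi^2d/\Delta^2}>0.092\,d\Delta^2.$$
It follows that $\mathbb E\|\hat\theta_t\|^2\le0.039\,d\Delta^2$, and hence $\mathbb E\langle\theta,x_t^\pm\rangle\ge-0.2\,\Delta\sqrt d$.

On the other hand, $\mathbb E\|\theta\|\ge\mathbb E\|\theta\|_1/\sqrt d\ge0.297\,\Delta\sqrt d$. The expected regret against $-\theta/\|\theta\|$ is therefore at least $0.097\,T\Delta/2\ge\sqrt{dT}/100$. □
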